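\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\He}{\mathsf{He}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{c_{\mathrm{LSI}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}

\title{Hellinger--Kantorovich Gradient Flows Beyond KL:\\
Sharp Global Decay Rates for All Power Entropies}
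\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mielke and Zhu proved that the Hellinger--Kantorovich (HK) gradient flow of the KL divergence converges globally and exponentially under a log-Sobolev inequality. We extend their theorem to every power entropy $\varphi_p$, $p\in\R$, weaken the hypothesis to a Poincar\'e inequality, and determine the optimal exponent. The domain may be unbounded, and the initial density is any nonzero, nonnegative integrable function. For $p>1$ the optimal exponent can be smaller than the linearized one. For the $\chi^2$-divergence it is $\min\{2\beta,\ \alpha\lambda+\sqrt{\alpha^2\lambda^2+2\alpha\lambda\beta}\}$, where $\lambda$ is the spectral gap and $\alpha,\beta$ weight transport and reaction. We also find the optimal exponent of the spherical flow for every $p\ne1$ and, for $p>1$ and an arbitrary target, a necessary and sufficient condition for exponential decay.
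\end{abstract}

\noindent\textbf{MSC (2020) Subject Classifications.} Primary: 49Q22. Secondary: 35B40, 35K57, 35K65.

\section{Introduction}

In the viewpoint of \citet{Ot}, a dissipative equation is specified by two independent choices, an energy and a geometry. We fix the Hellinger--Kantorovich (HK) geometry on positive measures \citep{KMV,CPSV,LMS}, in which an energy $F$ generates the equation
\[
\partial_t\mu=\alpha\operatorname{div}\Big(\mu\nabla\frac{\delta F}{\delta\mu}\Big)-\beta\mu\frac{\delta F}{\delta\mu},\qquad\alpha,\beta>0,
\]
and ask how the choice of energy affects the speed of convergence. We ask the same for the spherical (SHK) geometry on probability measures \citep{LM}.

\paragraph{Sampling from a poor initialization}
In sampling, $F$ is a divergence from a target probability measure $\pi$. Transport explores the space, while the reaction corrects the weights of the regions already found. The initial ratio $\mathrm d\mu_0/\mathrm d\pi$ is often very large on a small set and nearly zero elsewhere. We therefore want estimates that need no pointwise bound on this ratio.

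\paragraph{From KL to power entropies}
We consider $F=\D_p(\cdot|\pi)$, where
\[
\D_p(\mu|\pi)=\int\varphi_p\Big(\frac{\mathrm d\mu}{\mathrm d\pi}\Big)\dd\pi,\qquad\varphi_p''(s)=s^{p-2},\quad\varphi_p(1)=\varphi_p'(1)=0.
\]
The values $p=0,\frac12,1,2$ give the forward KL, Hellinger, KL and $\chi^2$ divergences. \citet{MZ} showed that the HK flow satisfies a global \L{}ojasiewicz inequality for $p\le\frac12$, and that none holds for $p>\frac12$. Their main theorem overcomes this obstruction for $p=1$. Under a log-Sobolev inequality with constant $\cL$, it bounds the Hellinger distance by
\begin{equation}\label{eq:MZ}
\He(\mu(t),\pi)\le Ce^{-\min\{\beta,\,\alpha\cL/2\}\,t}.
\end{equation}
The proof separates the shape of $\mu(t)$ from its mass. In their closing remark they point out that shape and mass are coupled when $p\neq1$, and they leave the other energies untreated.

\paragraph{Overview of the main results}
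We answer the following question.
\begin{quote}
Given $p$ and the spectral gap $\lambda$ of the target, what is the best exponential decay rate that holds for every initial density?
\end{quote}
Three exponents compete. The linearized rates of mass and shape are $2\beta$ and $\Lambda:=2(\alpha\lambda+\beta)$. The third exponent is a nonlinear effect:
\begin{equation}\label{eq:rp}
r_p:=\begin{cases}
\dfrac{\beta}{1-p}&\text{for }p<1,\\[2mm]
\infty&\text{for }p=1,\\[1mm]
\dfrac{2\alpha\lambda}{p}\bigg(1+\sqrt{1+\dfrac{p\beta}{(p-1)\alpha\lambda}}\bigg)&\text{for }p>1.
\end{cases}
\end{equation}
For $p<1$ it is the rate at which high peaks of $\mathrm d\mu/\mathrm d\pi$ are removed. For $p>1$ it is the slowest possible rate at which empty regions are filled. Table~\ref{tab} lists the results. All constants are independent of the dimension. Under the hypothesis of \eqref{eq:MZ}, we obtain $\He(\mu(t),\pi)\le Ce^{-\beta t}$ for \emph{every} $p\ge\frac12$.

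\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Entropy&Hypothesis on $\pi$&HK (Thm.~\ref{thm:HK})&SHK (Thm.~\ref{thm:SHK})\\
\hline\hline
$p<1$&none ($\lambda\ge0$)&$\min\{2\beta,r_p\}$&$\min\{\Lambda,r_p\}$\\ \hline
$p=1$&Poincar\'e&$2\beta$&not treated\\ \hline
$p>1$&Poincar\'e&$\min\{2\beta,r_p\}$&$\min\{\Lambda,r_p\}$\\ \hline
$p>1$&log-Sobolev&$2\beta$&$\Lambda$\\ \hline
$p>1$&none&\multicolumn{2}{c|}{necessary and sufficient condition (Thm.~\ref{thm:iff})}\\ \hline
\end{tabular}
\caption{Optimal decay exponents of $\D_p$. When $r_p=\Lambda$, the SHK bound carries a power of $t$. The HK bound for $p\le\frac12$ is due to \citet{MZ}.}
\label{tab}
\end{table}

The main contribution concerns $p>1$, where the diffusion degenerates and the reaction vanishes at zero density. We bound the size of the unfilled region by the small values of a linear resolvent, and then estimate those sharply in terms of $\lambda$. The case $p=1$ follows from classical arguments and is included so that Theorem~\ref{thm:HK} contains \eqref{eq:MZ}. Proposition~\ref{prop:general} gives exponential convergence, without the optimal rate, for general $\varphi$-divergences.

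\paragraph{Other related works}
The closest results for $p\neq1$ are those of \citet{KVs,KVn,KVc}. They prove exponential decay of HK and SHK flows for broad classes of entropies on bounded domains. Their rates are not explicit and may depend on the initial datum. \citet{LLN} and \citet{LSW} analyze birth--death flows under a lower bound on the initial ratio, and \citet{CCHHW} study the flow without transport. For KL, \citet{DP} conjectured that the rates of transport and reaction add. \citet{CP} proved an additive bound under strong log-concavity and further curvature conditions. Remark~\ref{rem:add} identifies the $p\neq1$ for which the rates add. \citet{La} constructs HK and SHK flows on unbounded domains for energies relative to Lebesgue measure. For weighted porous medium equations without reaction, see \citet{DGGW} and \citet{GMP}. In one dimension with constant drift, our equation is of the type whose travelling waves were studied by \citet{KR}.

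We borrow several tools. Removing a linear growth term by a change of time goes back to \citet{GM}, and time monotonicity from scaling to \citet{BC}. Combining that monotonicity with a Green operator to get pointwise bounds such as \eqref{eq:upper} is the method of \citet{BV}; see \citet{BE} for operators with absorption. Proposition~\ref{prop:res} is in the spirit of the sharp decay estimates of \citet{LW}, and its log-Sobolev part is Herbst's argument \citep[see][]{BGL}.

\paragraph{Organization of the paper}
Section~\ref{sec:pre} defines the solutions. Section~\ref{sec:tail} estimates the part of a solution that is far from equilibrium. Sections~\ref{sec:SHK} and~\ref{sec:HK} deduce the rates for the SHK and HK flows and show that they are optimal. Appendix~\ref{sec:app} contains the construction of solutions and the case $p=1$.

\paragraph{Notation}
The set $\Omega\subset\R^d$ is open and connected, and $\pi=e^{-V}\mathrm dx$ is a probability measure on $\Omega$ with $V$ locally bounded. The normalization is harmless, because the flow commutes with multiplying $\mu$ and $\pi$ by the same constant. Integrals without a differential, function spaces, $\Var$, $\Cov$ and $\Ent$ refer to $\pi$. We write $\mu(t)=u(t)\pi$ and $\He^2(\mu,\pi)=4\int(\sqrt u-1)^2$. The \emph{mass} is $z(t)=\int u(t)$ and the \emph{shape} is $\rho(t)=\mu(t)/z(t)$. The initial density $u_0\in L^1$ is always nonnegative and nonzero, and
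\[
z_0:=\int u_0,\qquad m:=\int\min\{u_0,1\}>0.
\]
Unless stated otherwise, the constants $c,C>0$ depend only on $p,\alpha,\beta,\lambda$, a lower bound for $m$, an upper bound for $z_0$, and $\cL$ where it is used.

\section{Preliminaries}\label{sec:pre}

\subsection{The gradient-flow equation and its solutions}

Let $L=\Delta-\nabla V\cdot\nabla$ be the self-adjoint generator of the form $\int|\nabla g|^2$ on $H^1=H^1(\pi)$. This choice encodes the no-flux boundary condition. The Poincar\'e and log-Sobolev inequalities read, for $g\in H^1$,
\begin{gather}
\lambda\Var(g)\le\int|\nabla g|^2,\tag{PI}\label{PI}\\
\cL\Ent(g^2)\le4\int|\nabla g|^2.\tag{LSI}\label{LSI}
\end{gather}
Every target satisfies \eqref{PI} with $\lambda=0$. In \eqref{LSI} we always mean $\cL>0$; it implies \eqref{PI} with $\lambda=\cL/2$ \citep{BGL}.

Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. The HK gradient-flow equation of $\int\varphi(u)$ is
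\begin{equation}\tag{HK}\label{HK}
\partial_tu=\alpha L\Psi(u)+f(u),\qquad\Psi(s)=\int_1^sr\varphi''(r)\dd r,\quad f(s)=-\beta s\varphi'(s).
\end{equation}
We take $\varphi=\varphi_p$ unless stated otherwise. Then $\Psi'(s)=s^{p-1}$ and, for $p\ne1$,
\[
f(s)=b(s-s^p),\qquad b:=\frac\beta{p-1}.
\]

A \emph{regular solution} is a weak solution in $L^2_{\rm loc}([0,\infty);H^1)\cap H^1_{\rm loc}([0,\infty);(H^1)^*)$ with values in a compact subset of $(0,\infty)$. For data with values in such a set, regular solutions exist, are unique, and are ordered when the data are ordered (Lemma~\ref{lem:reg}). They obey the usual chain rule
\begin{equation}\label{eq:chain}
\ddt\int\Phi(u)=-\alpha\int\Phi''(u)\Psi'(u)|\nabla u|^2+\int\Phi'(u)f(u),\qquad\Phi\in C^2(0,\infty),
\end{equation}
with the extra term $\int\partial_t\Phi$ if $\Phi$ depends smoothly on time.

Let $\underline u\le u\le\overline u$ be the solutions with data $\min\{u_0,1\}$ and $\max\{u_0,1\}$. Since $\underline u\le1\le\overline u$, the mass of $\underline u$ is nondecreasing and that of $\overline u$ is nonincreasing. Hence \citep[cf.][]{KVc}
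\begin{equation}\label{eq:mass}
m\le z(t)\le1+z_0.
\end{equation}
For $p\neq1$, the positive solutions of $\dot\ell=f(\ell)$ are given by $\ell^{1-p}=1+(\ell(0)^{1-p}-1)e^{-\beta t}$. Comparison with them yields
\begin{equation}\label{eq:univ}
u(t)^{1-p}\ge1-e^{-\beta t}.
\end{equation}
Put $s_p=(1-e^{-\beta})^{1/(1-p)}$. For $t\ge1$, the values of $u(t)$ therefore lie in
\[
I_p:=[0,s_p]\quad\text{if }p>1,\qquad I_p:=[s_p,\infty)\quad\text{if }p<1.
\]

\begin{definition}[Solution for integrable data]\label{def:sol}
Let $u^{n,M}$ be the regular solution with datum $\min\{\max\{u_0,1/n\},M\}$, where $n,M\in\mathbb N$. The solution with datum $u_0$ is $u=\lim_{n\to\infty}\lim_{M\to\infty}u^{n,M}$.
\end{definition}

Both limits are monotone. By \eqref{eq:mass} they exist a.e.\ and in $L^1$ for each $t$, and \eqref{eq:mass} and \eqref{eq:univ} persist. Lemma~\ref{lem:weak} shows that $u$ is a weak solution, and the only bounded one if $p>1$ and $u_0$ is bounded. For $p<1$ uniqueness can fail already for $\dot\ell=f(\ell)$. The definition then selects a solution that is positive for $t>0$, as \citet{MZ} do.

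\subsection{A scaling symmetry}

\begin{lemma}[Change of mass and time]\label{lem:scale}
Let $p\ne1$ and let $u$ be a regular solution. If $k>0$ and $\sigma\geq0$ satisfy $\dot k=f(k)$ and $\dot\sigma=k^{p-1}$, then $\tilde u(t)=k(t)u(\sigma(t))$ solves \eqref{HK}.
\end{lemma}

\begin{proof}
Since $L\Psi(ku)=k^pL\Psi(u)$, we have $\partial_t\tilde u=\alpha L\Psi(\tilde u)-b\tilde u^p+(\dot k+bk^p)u(\sigma)$. The last term equals $b\tilde u$.
\end{proof}

\section{Functional inequalities: tails and dissipation}\label{sec:tail}

Throughout this section $p\neq1$. On an unbounded domain, $u(t)$ need not converge uniformly. We measure the obstruction to linearization by the tail
\[
T_\delta(t):=\int\big(|u(t)-1|-\delta\big)_+,\qquad0<\delta\le\tfrac12.
\]
Our aim is an estimate of the following form, with some $q\ge0$:
\begin{equation}\tag{T}\label{T}
T_\delta(t)\le C\delta^{-q}e^{-rt}\qquad\text{for all }t\ge1,\ 0<\delta\le\tfrac12.
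\end{equation}
One side of the tail is easy. For $t\geq1$, \eqref{eq:univ} gives $u-1\le Ce^{-\beta t}$ if $p>1$, and $1-u\le Ce^{-\beta t}$ if $p<1$. That side contributes at most
\begin{equation}\label{eq:easy}
(Ce^{-\beta t}-\delta)_+\le\delta^{-j}(Ce^{-\beta t})^{j+1}\qquad\text{for every }j\ge0,
\end{equation}
which is compatible with every rate $r$ in \eqref{T}.

\subsection{Removal of peaks for $p<1$}

\begin{proposition}[Tail estimate for $p<1$]\label{prop:fast}
For $p<1$ and every target, \eqref{T} holds with $r=r_p$.
\end{proposition}

\begin{proof}
Let $u$ be regular and let $\ell>0$ solve $\dot\ell=f(\ell)$. The function $f(s)/s$ is decreasing. For convex $\Phi\in C^2$ vanishing on $(0,1]$, the chain rule therefore gives
\[
\ddt\int\Phi(u/\ell)\le\int\Phi'(u/\ell)\,\frac u\ell\Big(\frac{f(u)}u-\frac{f(\ell)}\ell\Big)\le0.
\]
By approximation, $\int(u/\ell-1)_+$ is nonincreasing. Fix $t$ and choose $\ell$ with $\ell(t)=1+\delta$. Then $\ell(0)^{1-p}\ge c\delta e^{\beta t}$, so
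\[
\int(u(t)-1-\delta)_+\le\frac{3z_0}{2\ell(0)}\le C\delta^{-1/(1-p)}e^{-r_pt}.
\]
This passes to the limit in Definition~\ref{def:sol}, and \eqref{eq:easy} covers the other side.
\end{proof}

\subsection{Filling of empty regions for $p>1$}

For $p>1$ we set
\begin{equation}\label{eq:R}
\kappa:=\frac{pb}\alpha,\qquad R:=\kappa(\kappa-L)^{-1},\qquad N(\eps):=\pi(Ru_0<\eps).
\end{equation}
The resolvent $R$ is a symmetric Markov operator, so it also acts on $L^1$. Equation \eqref{HK} can be written as $\partial_tu=bu-\frac\alpha p(\kappa-L)u^p$, and hence
\begin{equation}\label{eq:dual}
\partial_tRu=b\,(Ru-u^p).
\end{equation}
Where $u$ vanishes, $Ru$ grows exactly like $e^{bt}$. This suggests that a point is filled when $e^{bt}Ru_0$ reaches order one. The next result proves this in measure, for an arbitrary target.

\begin{proposition}[Size of the unfilled region]\label{prop:slow}
Let $p>1$. There is $C=C(p,\beta)$ such that, for $t\ge1$ and $0<\delta\le\frac12$,
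\begin{align}
u(t)^p&\le Ce^{bt}Ru_0,\label{eq:upper}\\
\int(1-\delta-u(t))_+&\le C\delta^{-1/(p-1)}\,N\big(C\delta^{-p/(p-1)}e^{-bt}\big).\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
We first assume that $u$ is regular.

\emph{Step 1: a monotone solution.} Apply Lemma~\ref{lem:scale} with $k(0)=k_0\ge1$ and $\sigma(0)=0$. Explicitly,
\[
e^{\beta\sigma}-1=k_0^{p-1}(e^{\beta t}-1),\qquad k^{p-1}=\frac{1-e^{-\beta\sigma}}{1-e^{-\beta t}}.
\]
Comparison gives $k(t)u(\sigma(t))\ge u(t)$. For fixed $t>0$, the value $\sigma(t)$ runs through $[t,\infty)$ as $k_0$ varies. Hence $(1-e^{-\beta t})^{1/(p-1)}u(t)$ is nondecreasing in $t$. Define
\[
w(\tau):=(1-e^{-\beta t})^{1/(p-1)}u(t)=e^{b(\tau-t)}u(t),\qquad\text{where }e^{\beta t}=1+e^{\beta\tau},\ \tau\in\R.
\]
By Lemma~\ref{lem:scale} with $k(\tau)=(1+e^{-\beta\tau})^{-1/(p-1)}$, the function $w$ solves \eqref{HK} on $\R$. It is nondecreasing, and $0<w\le1$ by \eqref{eq:univ}. Moreover $e^{-b\tau}w(\tau)\to u_0$ in $L^2$ as $\tau\to-\infty$.

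Put $W=Rw$, so that $0<W\le1$. By \eqref{eq:dual}, $0\le\partial_\tau W=b(W-w^p)\le bW$. Therefore
\begin{equation}\label{eq:wW}
w^p\le W\le e^{b\tau}Ru_0.
\end{equation}
Since $0\le t-\tau\le C$ for $t\ge1$, this proves \eqref{eq:upper}.

\emph{Step 2: growth of $W$.} Let $Z=W^{1/p}$. By \eqref{eq:wW} we have $w\le Z$, and thus
\[
\partial_\tau Z=\frac bp\big(Z-w^pZ^{1-p}\big)\ge\frac bp(Z-w).
\]
We also have $w-W=-LW/\kappa$. For every nonincreasing Lipschitz function $\chi$, it follows that
\[
\int\chi(W)(w-W)=\frac1\kappa\int\chi'(W)|\nabla W|^2\le0.
\]
Letting $\chi$ increase to the indicator of $(-\infty,\ell^p)$, we obtain
\[
\int_{\{Z<\ell\}}w\le\int_{\{Z<\ell\}}W\le\ell^p\,\pi(Z<\ell)\qquad\text{for every }\ell>0.
\]
Now let the level move according to $\dot\ell=\frac bp(\ell-\ell^p)$. For a.e.\ $\tau$,
\begin{equation}\label{eq:level}
\frac{\mathrm d}{\mathrm d\tau}\int(\ell-Z)_+\le\frac bp\int_{\{Z<\ell\}}(\ell-\ell^p-Z+w)\le\frac bp\int(\ell-Z)_+.
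\end{equation}
Fix $\tau_1\in\R$ and $\eta\in(0,1)$, and choose $\ell(\tau_1)=1-\eta$. Then
\[
\ell(\tau)^{1-p}=1+A^{1-p}e^{\beta(\tau_1-\tau)/p},\qquad A:=\big((1-\eta)^{1-p}-1\big)^{-\frac1{p-1}}\le\big((p-1)\eta\big)^{-\frac1{p-1}}.
\]
As $\tau\to-\infty$, we have $e^{b(\tau_1-\tau)/p}\ell(\tau)\to A$ and $e^{b(\tau_1-\tau)/p}Z(\tau)\to(e^{b\tau_1}Ru_0)^{1/p}$ in $L^1$. Integrating \eqref{eq:level} from $-\infty$ to $\tau_1$ gives
\begin{equation}\label{eq:Z}
\int(1-\eta-Z(\tau_1))_+\le\int\big(A-(e^{b\tau_1}Ru_0)^{1/p}\big)_+.
\end{equation}

\emph{Step 3: return to $u$.} Given $\tau$, choose $\tau_1$ with $e^{b(\tau-\tau_1)}=2$. Equation \eqref{eq:dual} and the monotonicity of $w$ give
\[
1\ge W(\tau)=2W(\tau_1)-\int_{\tau_1}^\tau be^{b(\tau-s)}w(s)^p\dd s\ge2W(\tau_1)-w(\tau)^p.
\]
Consequently
\[
1-u(t)\le1-w(\tau)^p\le2(1-W(\tau_1))\le2p\,(1-Z(\tau_1)).
\]
With $\eta=\delta/(2p)$, estimate \eqref{eq:Z} yields
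\[
\int(1-\delta-u(t))_+\le2p\int\big(A-(\tfrac12e^{b\tau}Ru_0)^{1/p}\big)_+.
\]
This inequality and \eqref{eq:upper} pass to the monotone limits in Definition~\ref{def:sol}. The right-hand side is at most $2pA\,N(2A^pe^{-b\tau})$, which proves \eqref{eq:lower}.
\end{proof}

What remains is a linear problem.

\begin{proposition}[Small values of the resolvent]\label{prop:res}
Assume \eqref{PI} with $\lambda>0$, and let $\theta$ be the positive root of
\begin{equation}\label{eq:theta}
\kappa\theta^2=4\lambda(\theta+1).
\end{equation}
Then $N(\eps)\le C\eps^\theta$ for all $\eps>0$. Under \eqref{LSI}, $N(\eps)\le C_\vartheta\,\eps^\vartheta$ for every $\vartheta>0$.
\end{proposition}

\begin{proof}
Replacing $u_0$ by $\min\{u_0,1\}$ can only increase $N$. So we may assume $u_0\le1$ and $\int u_0=m$. In this proof, put $W=Ru_0$ and $W_\eps=\max\{W,\eps\}$. For $\vartheta>0$ let $g=W_\eps^{-\vartheta/2}$. Testing $(\kappa-L)W=\kappa u_0\ge0$ with $W_\eps^{-\vartheta-1}$ gives
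\begin{equation}\label{eq:cacc}
\frac{4(\vartheta+1)}{\kappa\vartheta^2}\int|\nabla g|^2\le\int WW_\eps^{-\vartheta-1}=\int g^2-\eps^{-\vartheta}\int(1-W/\eps)_+.
\end{equation}
For $\vartheta=\theta$, the left-hand side is at least $\Var(g)$, by \eqref{PI} and \eqref{eq:theta}. The terms $\int g^2$ cancel, leaving
\[
\int(1-W/\eps)_+\le\eps^\theta K(\eps)^2,\qquad K(\eps):=\int W_\eps^{-\theta/2}<\infty.
\]
Apply this at the level $2s$. Since $K$ is nonincreasing,
\begin{equation}\label{eq:weak2}
N(s)\le2^{\theta+1}s^\theta K(\eps)^2\qquad\text{for all }s\ge\eps.
\end{equation}

To bound $K$, we first find one level at which $N$ is small. The formula $W=\kappa\int_0^\infty e^{-\kappa t}e^{tL}u_0\dd t$ gives $W\ge e^{-\kappa t}e^{tL}W$. The function $e^{tL}W$ has mean $m$ and variance at most $me^{-2\lambda t}$. By Chebyshev's inequality, $N(\frac m2e^{-\kappa t})\le4e^{-2\lambda t}/m$. Thus
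\[
N(\eps_0)\le2^{-\theta-5}\qquad\text{for }\eps_0:=\tfrac m2\,(2^{-\theta-7}m)^{\kappa/(2\lambda)}.
\]
Together with \eqref{eq:weak2}, the layer-cake formula gives
\begin{align*}
K(\eps)=\int_0^{\eps^{-\theta/2}}N(y^{-2/\theta})\dd y
&\le\eps_0^{-\theta/2}+\int_0^\infty\min\big\{2^{-\theta-5},\,2^{\theta+1}K(\eps)^2y^{-2}\big\}\dd y\\
&=\eps_0^{-\theta/2}+\tfrac12K(\eps).
\end{align*}
Hence $K(\eps)\le2\eps_0^{-\theta/2}$, and \eqref{eq:weak2} yields $N(\eps)\le2^{\theta+3}(\eps/\eps_0)^\theta$.

Under \eqref{LSI}, inequality \eqref{eq:cacc} implies
\[
\frac{\mathrm d}{\mathrm d\vartheta}\Big(\frac1\vartheta\log\int W_\eps^{-\vartheta}\Big)=\frac{\Ent(g^2)}{\vartheta^2\int g^2}\le\frac\kappa{\cL(\vartheta+1)}.
\]
Integrate from $\theta/2$ and use the bound on $K$. This bounds $\int W_\eps^{-\vartheta}$ uniformly in $\eps$, for every $\vartheta$. Since $N(\eps)\le\eps^\vartheta\int W_\eps^{-\vartheta}$, the second claim follows.
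\end{proof}

\begin{corollary}[Tail estimate for $p>1$]\label{cor:tail}
Let $p>1$. If \eqref{PI} holds with $\lambda>0$, then \eqref{T} holds with $r=r_p$. Under \eqref{LSI} it holds for every $r$, with $C$ and $q$ depending on $r$.
\end{corollary}

\begin{proof}
By \eqref{eq:easy} and \eqref{eq:lower}, a bound $N(\eps)\le C\eps^\vartheta$ implies \eqref{T} with $r=b\vartheta$. The root of \eqref{eq:theta} is $\theta=\frac{2\lambda}\kappa(1+\sqrt{1+\kappa/\lambda})$, so $b\theta=r_p$.
\end{proof}

\subsection{From tails to decay rates}

Fix an even convex function $h\in C^2(\R)$ that equals $s^2$ on $[-1,1]$ and is affine on $[2,\infty)$. Then $h(s)$ is comparable to $\min\{s^2,|s|\}$. Put
\[
v=u-1,\qquad y=z-1=\int v,\qquad H=\int h(v),\qquad S=H-h(y)\ge0.
\]
The functional $H$ controls $\mu$, and $S$ controls its shape. Precisely, for $t\ge1$,
\begin{equation}\label{eq:compare}
\D_p(\mu|\pi)+\He^2(\mu,\pi)\le CH,\qquad
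\D_p(\rho|\pi)\le\begin{cases}CS&\text{if }|y|\le\frac12,\\ C&\text{always.}\end{cases}
\end{equation}
Indeed, $\varphi_p(s)+(\sqrt s-1)^2\le Ch(s-1)$ on any fixed dilate of $I_p$. This gives the first bound and, with \eqref{eq:mass}, the bound $\D_p(\rho|\pi)\le C\int h(v-y)\leq C$. If $|y|\le\frac12$, then $h''=2$ on $[y-\frac12,y+\frac12]$. Hence $c\,h(v-y)\le h(v)-h(y)-h'(y)(v-y)$, and the right-hand side integrates to $S$.

\begin{lemma}[Dissipation up to a tail error]\label{lem:diss}
Assume \eqref{PI} with $\lambda\ge0$. At a.e.\ time at which a regular solution takes values in $I_p$, we have $|\dot y+\beta y|\le CH$ and, for all $\delta\in(0,\frac12]$,
\[
\dot H\le-(2\beta-C\delta)H+CT_\delta,\qquad\dot S\le-(\Lambda-C\delta)S+CT_\delta.
\]
\end{lemma}

\begin{proof}
We have $f(1)=0$ and $f'(1)=-\beta$, and $f$ is Lipschitz on $I_p$. Hence $|f(s)+\beta(s-1)|\le Ch(s-1)$ on $I_p$. Since $\dot y=\int f(u)$, the first claim follows.

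Let $v_\delta$ be the truncation of $v$ to $[-\delta,\delta]$, so that $\int|v-v_\delta|=T_\delta$. The function $h'$ is bounded and Lipschitz, and $s\mapsto h'(s-1)f(s)$ is Lipschitz on $I_p$. Therefore
\begin{align*}
H&=\int v_\delta^2+O(T_\delta),&\int h'(v)f(u)&=2\int v_\delta f(1+v_\delta)+O(T_\delta),\\
S&=\Var(v_\delta)+O(T_\delta),&h'(y)\dot y&=2\int v_\delta\int f(1+v_\delta)+O(T_\delta).
\end{align*}
On $[1-\delta,1+\delta]$ we have $f'\le-\beta+C\delta$ and $\Psi'\ge1-C\delta$. Writing the covariance as a double integral, we get
\[
\int v_\delta f(1+v_\delta)\le-(\beta-C\delta)\int v_\delta^2,\qquad\Cov\big(v_\delta,f(1+v_\delta)\big)\le-(\beta-C\delta)\Var(v_\delta).
\]
By \eqref{PI},
\[
\int h''(v)\Psi'(u)|\nabla u|^2\ge2\int\Psi'(1+v_\delta)|\nabla v_\delta|^2\ge2\lambda(1-C\delta)\Var(v_\delta).
\]
Insert these bounds into \eqref{eq:chain} and into $\dot S=\dot H-h'(y)\dot y$. For the estimate of $\dot H$, simply drop the diffusion term.
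\end{proof}

\begin{corollary}[Competition of rates]\label{cor:rates}
Assume \eqref{PI} with $\lambda\geq0$ and \eqref{T} with $r>0$. Let $(X,\omega)$ be $(H,2\beta)$ or $(S,\Lambda)$. Then, for $t\ge1$,
\[
X(t)\le Ce^{-\min\{\omega,r\}t}\quad\text{if }r\ne\omega,\qquad X(t)\le Ct^{2q+1}e^{-\omega t}\quad\text{if }r=\omega.
\]
\end{corollary}

\begin{proof}
For a continuous function $\delta:[1,\infty)\to(0,\frac12]$, Lemma~\ref{lem:diss} and Gr\"onwall's lemma give
\begin{equation}\label{eq:gron}
X(t)\le e^{-\int_1^t(\omega-C\delta(\tau))\dd\tau}X(1)+C\int_1^te^{-\int_s^t(\omega-C\delta(\tau))\dd\tau}\,T_{\delta(s)}(s)\dd s.
\end{equation}
The functionals $H,S,T_\delta$ are continuous on $L^1$, and they are bounded because of \eqref{eq:mass}. So \eqref{eq:gron} extends from regular solutions to all solutions. If $r<\omega$, take a constant $\delta$ with $\omega-C\delta>r$. Otherwise take $\delta(t)=1/(2t^2)$, which is integrable.
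\end{proof}

\section{Spherical HK flows: the optimal rate for the shape}\label{sec:SHK}

The SHK gradient-flow equation for a probability density $\hat u$, in the time variable $\sigma$, is
\begin{equation}\tag{SHK}\label{SHK}
\partial_\sigma\hat u=\alpha L\Psi(\hat u)-b\Big(\hat u^p-\hat u\int\hat u^p\Big).
\end{equation}
The coupling of shape and mass noted by \citet{MZ} amounts to a change of time. Indeed, let $u$ be a regular solution of \eqref{HK} and put $\hat u=u/z$. Then $\dot z=b(z-z^p\int\hat u^p)$, and $\partial_t\hat u$ equals $z^{p-1}$ times the right-hand side of \eqref{SHK}. So the shape solves \eqref{SHK} in the time
\[
\sigma(t)=\int_0^tz(s)^{p-1}\dd s.
\]
Conversely, solving these two equations for $(z,\sigma)$ lifts a regular solution of \eqref{SHK} to one of \eqref{HK}. For general probability densities, we define the SHK flow by the same change of time.

\begin{theorem}[Sharp decay of the shape and of the SHK flow]\label{thm:SHK}
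Let $p\ne1$. Assume \eqref{PI}, with $\lambda>0$ if $p>1$ and $\lambda\ge0$ if $p<1$. If $r_p\ne\Lambda$, then every solution satisfies
\[
\D_p(\rho(t)|\pi)\le Ce^{-\min\{\Lambda,r_p\}t}\qquad\text{for }t\ge1.
\]
If $r_p=\Lambda$, this holds with an additional power of $t$. If $p>1$ and \eqref{LSI} holds as well, then $\D_p(\rho(t)|\pi)\le Ce^{-\Lambda t}$. The SHK flow obeys the same bounds in its own time $\sigma\ge\sigma(1)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:fast} and Corollary~\ref{cor:tail} give \eqref{T} with $r=r_p$, and with $r=\Lambda+1$ in the log-Sobolev case. By Corollary~\ref{cor:rates}, $S$ decays at the asserted rate and $h(y)\le H\le Ce^{-ct}$. In particular $|y|\le\frac12$ for $t\ge C$, and \eqref{eq:compare} proves the bounds. The exponential convergence of $z$ and \eqref{eq:mass} give $|\sigma(t)-t|\le C$, which proves the last claim.
\end{proof}

For lower bounds when $p>1$ we use \eqref{eq:upper}. For suitable $c$, it gives $u(t)\le m/2$ on the set $\{Ru_0<ce^{-bt}\}$. There both $u$ and $u/z$ are at most $\frac12$. Hence, for every target,
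\begin{equation}\label{eq:below}
\min\{\D_p(\mu(t)|\pi),\D_p(\rho(t)|\pi)\}\ge\varphi_p(\tfrac12)\,N(ce^{-bt})\qquad\text{for }t\ge1.
\end{equation}

\begin{proposition}[Optimality of $r_p$ and $\Lambda$]\label{prop:sharp}
Let $\alpha,\beta,\lambda>0$. In each of the following cases there are a one-dimensional target satisfying \eqref{PI} and an initial density for which the stated bound holds for all large $t$.
\begin{enumerate}
\item[(a)] For $p>1$: both $\D_p(\mu(t)|\pi)$ and $\D_p(\rho(t)|\pi)$ are at least $ce^{-r_pt}$.
\item[(b)] For $p<1$: both are at least $ct^{-1}e^{-r_pt}$.
\item[(c)] For $p\ne1$: $\D_p(\rho(t)|\pi)\ge ce^{-\Lambda t}$.
\end{enumerate}
The targets in (b) and (c) also satisfy \eqref{LSI}.
\end{proposition}

\begin{proof}
(a) The measure $\pi=\sqrt\lambda\,e^{-2\sqrt\lambda|x|}\mathrm dx$ on $\R$ satisfies \eqref{PI} \citep{BL}. Take $u_0=\mathbf 1_{[-1,1]}$. On $(1,\infty)$, the bounded even function $W=Ru_0$ solves $W''-2\sqrt\lambda\,W'=\kappa W$. So it is a multiple of $e^{-ax}$ there, where $a>0$ and $a^2+2\sqrt\lambda\,a=\kappa$. Hence $N(\eps)\ge c\,\eps^{2\sqrt\lambda/a}$ for small $\eps$. The number $2\sqrt\lambda/a$ solves \eqref{eq:theta}, so \eqref{eq:below} gives the claim.

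(b) Let $\pi$ be the centered Gaussian of variance $1/\lambda$, and let $\mu_0=\pi+(1+x^2)^{-1}\mathrm dx$. Then $u\ge1$. With $\nu=\max\{p,\frac12\}$, we have $0\le\Psi(u)\le u^\nu/\nu$ and $f(u)\ge-r_pu$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. For $a\ge1$ put $\zeta_a=\zeta(\cdot-a)$, so that $|L\zeta_a|\le Ca\mathbf 1_{[a,a+1]}$. The weak formulation \eqref{eq:weak} and H\"older's inequality give
\[
\ddt\int u\zeta_a\ge-r_p\int u\zeta_a-Ca\,z^\nu\,\pi([a,\infty))^{1-\nu}\ge-r_p\int u\zeta_a-Ce^{-ca^2}.
\]
Thus $\int u(t)\zeta_a\ge ca^{-1}e^{-r_pt}-Ce^{-ca^2}$. Take $a=t$ and apply $\varphi_p(s)\ge c(s-2)\zeta_a$ to $s=u$ and $s=u/z$. Since $\int\zeta_a\le e^{-ca^2}$, the claim follows.

(c) Let $\pi$ be uniform on the interval $(0,a)$ whose first nonzero Neumann eigenvalue is $\lambda$. The normalized eigenfunction is $\psi=\sqrt2\cos(\sqrt\lambda\,x)$. Take $u_0=1+\eta\psi$ with $\eta>0$ small. Comparison with spatially constant solutions gives $|u(t)-1|\le\delta(t):=C\eta e^{-\beta t}$. So Lemma~\ref{lem:diss} applies from $t=0$ with $T_{\delta(t)}=0$, and $\Var(u)=S\le C\eta^2e^{-\Lambda t}$.

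The function $Q(s)=f(s)-\alpha\lambda\Psi(s)+\Lambda s/2$ has $Q'(1)=0$. Since $\int\psi=0$,
\[
\Big|\ddt\Big(e^{\Lambda t/2}\int u\psi\Big)\Big|=e^{\Lambda t/2}\Big|\int Q(u)\psi\Big|\le Ce^{\Lambda t/2}\delta(t)\Var(u)^{1/2}\le C\eta^2e^{-\beta t}.
\]
For small $\eta$ it follows that $\int u\psi\ge\frac\eta2e^{-\Lambda t/2}$. Finally, $\D_p(\rho|\pi)\ge c\Var(u)\ge c(\int u\psi)^2$.
\end{proof}

These lower bounds transfer to the SHK flow, because $|\sigma(t)-t|\le C$.

\begin{remark}[When do the two rates add?]\label{rem:add}
Solving $r_p\ge\Lambda$ shows the following for $p\ne1$. The additive exponent $2\alpha\lambda+2\beta$ holds for all targets with gap $\lambda$ and all initial densities if and only if
\[
1-\frac\beta{2(\alpha\lambda+\beta)}\le p\le1+\frac{\alpha\lambda}{\alpha\lambda+\beta},
\]
where a power of $t$ is allowed at the endpoints. This interval never contains $p=2$. For $p>1$ and $\beta\to\infty$ we have $r_p\sim2\sqrt{\alpha\lambda\beta/(p(p-1))}$. The worst-case rate then scales like the geometric mean of $\alpha\lambda$ and $\beta$.
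\end{remark}

\section{HK flows of positive measures: global convergence}\label{sec:HK}

\subsection{The optimal rate for all power entropies}

\begin{theorem}[Sharp global decay of the HK flow]\label{thm:HK}
Let $p\in\R$. If $p\ge1$, assume \eqref{PI} with $\lambda>0$. For every nonzero initial density $0\le u_0\in L^1$,
\begin{equation}\label{eq:main}
\D_p(\mu(t)|\pi)+\He^2(\mu(t),\pi)\le Ce^{-\min\{2\beta,\,r_p\}\,t}\qquad\text{for }t\ge1,
\end{equation}
where $r_p$ is given by \eqref{eq:rp} and $C=C(p,\alpha,\beta,\lambda,m,z_0)$. The exponent is optimal for every choice of $p,\alpha,\beta,\lambda$.

Under \eqref{LSI}, estimate \eqref{eq:main} holds with the optimal exponent $2\beta$ for all $p\ge\frac12$, with $C$ depending also on $\cL$.
\end{theorem}

\begin{proof}
The case $p=1$ is Lemma~\ref{lem:KL}. Let $p\ne1$. By Proposition~\ref{prop:fast} and Corollary~\ref{cor:tail}, \eqref{T} holds with $r=r_p$. If $p>1$ and \eqref{LSI} holds, we may take $r=3\beta$. Corollary~\ref{cor:rates} and \eqref{eq:compare} then prove all the upper bounds, except when $r_p=2\beta$. There are two such cases.

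The first is $p=\frac12$. Here $\varphi_p'f=-2\beta\varphi_p$ and $\He^2=2\D_p$. So \eqref{eq:chain} gives the claim directly, as in \citet{MZ}.

The second has $p>1$. Then $r_p<\Lambda$, and Corollary~\ref{cor:rates} gives $S\le Ce^{-2\beta t}$ and $H\le Ce^{-3\beta t/2}$. The first inequality of Lemma~\ref{lem:diss} extends to all solutions in integrated form:
\[
|y(t)|\le Ce^{-\beta t}+C\int_1^te^{-\beta(t-s)}H(s)\dd s\le Ce^{-\beta t}.
\]
Hence $H=S+h(y)\le Ce^{-2\beta t}$.

It remains to prove optimality. For every target, the datum $u_0=2$ gives a spatially constant solution with $\D_p(\mu(t)|\pi)\ge ce^{-2\beta t}$. Proposition~\ref{prop:sharp}(a,b) rules out any exponent larger than $r_p$.
\end{proof}

\begin{example}[The $\chi^2$-divergence]
For $p=2$ we have $r_2=\alpha\lambda+\sqrt{\alpha^2\lambda^2+2\alpha\lambda\beta}$. Under \eqref{PI}, the optimal exponent is $2\beta$ for $\beta\le\frac32\alpha\lambda$, and $r_2<2\beta$ for larger $\beta$.
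\end{example}

\subsection{Arbitrary targets: a necessary and sufficient condition}

For $p<1$, Theorem~\ref{thm:HK} needs no hypothesis on $\pi$. For $p>1$ some hypothesis is needed, and the resolvent \eqref{eq:R} identifies it. In this subsection the constants may depend on $\pi$ and $u_0$.

\begin{theorem}[Characterization of exponential decay]\label{thm:iff}
Let $p>1$ and $0<\gamma<2\beta$. For every target and initial density, the following are equivalent:
\begin{enumerate}
\item[(i)] $\D_p(\mu(t)|\pi)=O(e^{-\gamma t})$ as $t\to\infty$;
\item[(ii)] $\D_p(\rho(t)|\pi)=O(e^{-\gamma t})$ as $t\to\infty$;
\item[(iii)] $\pi(Ru_0<\eps)=O(\eps^{(p-1)\gamma/\beta})$ as $\eps\to0$.
\end{enumerate}
In particular, the flow converges exponentially if and only if $\int(Ru_0)^{-\vartheta}<\infty$ for some $\vartheta>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:below}, each of (i) and (ii) implies (iii). Conversely, (iii), \eqref{eq:easy} and \eqref{eq:lower} give \eqref{T} with $r=\gamma$. Corollary~\ref{cor:rates} with $\lambda=0$ then gives $S\le H=O(e^{-\gamma t})$, and \eqref{eq:compare} yields (i) and (ii). The last statement follows from Markov's inequality and the layer-cake formula.
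\end{proof}

\begin{example}[Heavy tails]
Let $p>1$, let $\pi\propto(1+|x|)^{-1-j}\mathrm dx$ on $\R$ with $j>0$, and take $u_0=\mathbf 1_{[-1,1]}$. For $x>1$ we have $Le^{-ax}=(a^2+aV')e^{-ax}$ with $0\le V'\le1+j$. By the maximum principle, $ce^{-a_1|x|}\le Ru_0\le Ce^{-a_2|x|}$ for some $a_1,a_2>0$. Thus $N(\eps)$ is comparable to $|\log\eps|^{-j}$ for small $\eps$. Now use \eqref{eq:below}, \eqref{eq:lower}, and \eqref{eq:gron} with a small constant $\delta$. They give $ct^{-j}\le\D_p(\mu(t)|\pi)\le Ct^{-j}$ for large $t$.
\end{example}

\subsection{Beyond power entropies}

The optimal exponents rely on homogeneity, but exponential convergence does not. We need an elementary inequality. For $g\in L^2$ and a measurable set $B$, we have $\pi(B)(\int g)^2\le2\Var(g)+2\int_Bg^2$. Therefore
\begin{equation}\label{eq:anchor}
\pi(B)\int g^2\le3\Var(g)+2\int_Bg^2.
\end{equation}
We apply it to $B_t=\{\underline u(t)\ge m/2\}$. Since $\underline u\le1$ and $\int\underline u\ge m$, we have $\pi(B_t)\ge m/2$.

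\begin{proposition}[General $\varphi$-divergences]\label{prop:general}
Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. Assume \eqref{PI} with $\lambda>0$. There is $\gamma=\gamma(\varphi,\alpha,\beta,\lambda)>0$ such that all regular solutions of \eqref{HK}, and their limits in Definition~\ref{def:sol}, satisfy
\[
\He^2(\mu(t),\pi)\le C(\varphi,\alpha,\beta,\lambda,m,z_0)\,e^{-\gamma t}\qquad\text{for }t\ge0.
\]
\end{proposition}

\begin{proof}
It suffices to treat regular solutions. We have $\frac14\He^2\le\int(\overline u-1)+E$, where $E=\int(1-\underline u)^2$. For $s\ge1$ we have $f(s)\le-c(s-1)$ with $c=c(\varphi,\beta)$. So the first term is at most $z_0e^{-ct}$.

For the second term, put $G(s)=\int_s^1\min\{\Psi'(r),1\}^{1/2}\dd r$, which is comparable to $1-s$ on $(0,1]$. By \eqref{eq:chain}, \eqref{PI} and \eqref{eq:anchor},
\[
-\tfrac12\dot E\ge\alpha\lambda\Var(G(\underline u))+c_m\int_{B_t}G(\underline u)^2\ge c_m'E,
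\]
with positive constants depending on $m$ and on $\varphi,\alpha,\beta,\lambda$. Since $E(0)\le1$, after a time $C$ we have $E\le\frac14$, and hence $\int\underline u\ge\frac12$. From then on the same inequality holds with $\frac12$ in place of $m$.
\end{proof}

\appendix
\section{Further proofs and technical results}\label{sec:app}

\begin{lemma}[Regular solutions]\label{lem:reg}
Let $\varphi$ be as in Proposition~\ref{prop:general}, and let $J\subset(0,\infty)$ be a compact interval containing $1$. Every $J$-valued datum has a unique regular solution. This solution is $J$-valued and depends monotonically on the datum.
\end{lemma}

\begin{proof}
Modify $\Psi$ and $f$ outside $J$ so that $\Psi$ is increasing and bi-Lipschitz on $\R$ and $f$ is Lipschitz. For $\tau\Lip f<1$ and $g\in L^2$, consider the implicit step
\[
u-\tau f(u)-\tau\alpha L\Psi(u)=g.
\]
In the variable $\Psi(u)\in H^1$, this is the Euler--Lagrange equation of a strictly convex coercive functional. So it has a unique solution. Test the difference of two such equations with $\min\{j(\Psi(u)-\Psi(\tilde u))_+,1\}$ and let $j\to\infty$. This gives
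\[
(1-\tau\Lip f)\int(u-\tilde u)_+\le\int(g-\tilde g)_+.
\]
Thus the step preserves order. It also preserves $J$-valued functions, because $f(\min J)\ge0\ge f(\max J)$.

Consider $\mathcal Au=-\alpha L\Psi(u)-f(u)$ on the $J$-valued functions with $\Psi(u)\in D(L)$. The $L^1$-closure of this domain consists of all $J$-valued functions. We have shown that $\mathcal A+\Lip f$ is accretive in $L^1$ and that the range of $1+\tau\mathcal A$ contains this closure. Under these two conditions, the theorem of \citet{CL} states that the implicit scheme converges in $L^1$, locally uniformly in time. Testing each step with $u$ bounds the scheme in $L^2_{\rm loc}([0,\infty);H^1)$. So the limit is a regular solution.

For uniqueness, let $g$ be the difference of two regular solutions, and test its equation with $(1-L)^{-1}g$. Writing $\|\cdot\|_*$ for the norm of $(H^1)^*$, we obtain
\[
\ddt\|g\|_*^2\le-c\|g\|_{L^2}^2+C\|g\|_{L^2}\|g\|_*\le C\|g\|_*^2,
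\]
with constants depending on the ranges of the two solutions. Gr\"onwall's lemma concludes the proof.
\end{proof}

\begin{lemma}[Weak formulation]\label{lem:weak}
For $\varphi=\varphi_p$, the solution of Definition~\ref{def:sol} satisfies
\begin{equation}\label{eq:weak}
\int u(t)\zeta-\int u_0\zeta=\int_0^t\!\int\big(\alpha\Psi(u)L\zeta+f(u)\zeta\big)\dd\pi\dd s
\end{equation}
for all $\zeta\in D(L)$ with $\zeta,L\zeta\in L^\infty$. If $p>1$ and $u_0$ is bounded, it is the only bounded nonnegative function with this property.
\end{lemma}

\begin{proof}
The identity holds for $u^{n,M}$, so we need an integrable majorant of $|\Psi(u^{n,M})|+|f(u^{n,M})|$. Put $U=\lim_Mu^{1,M}$, so that $U\ge\max\{u^{n,M},1\}$.

For $p\ge1$, the function $f$ is bounded above, $|f|$ increases on $[1,\infty)$, and $|\Psi|\le C(1+|f|)$. The mass balance and monotone convergence show that $f(U)$ is integrable on $(0,t)\times\Omega$. Hence $C(1+|f(U)|)$ is a majorant.

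For $p<1$, choose $\nu$ with $p-1<\nu<\min\{p,0\}$. Then $|\Psi(r)|+|f(r)|\le C(r+r^\nu)$. By \eqref{eq:univ}, a majorant is $C\big(U(s)+(1-e^{-\beta s})^{\nu/(1-p)}\big)$, which is integrable.

Finally, let $p>1$ and let $u,\tilde u$ be bounded nonnegative solutions of \eqref{eq:weak}. Test functions in $R(L^\infty)$ show that both satisfy \eqref{eq:dual}. For $g=u-\tilde u$ we obtain
\[
\frac12\ddt\int gRg=b\int gRg-b\int g\,(u^p-\tilde u^p)\le b\int gRg,
\]
and so $g=0$.
\end{proof}

\begin{lemma}[The KL case]\label{lem:KL}
Estimate \eqref{eq:main} holds for $p=1$.
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume that $u$ is regular. We use the bounds
\[
(\sqrt s-1)^2\le\varphi_1(s)\le\tfrac12\max\{s,1\}\log^2s.
\]
Put $U=u^{\exp(\beta t)}$. The chain rule gives $\ddt\int U\le0$. Where $u\ge1$ and $t\ge1$,
\[
u\log^2u=e^{-2\beta t}\,U^{\exp(-\beta t)}\log^2U\le Ce^{-2\beta t}U.
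\]
Hence $\int_{\{u\ge1\}}\varphi_1(u)\le Cz_0e^{-2\beta t}$.

Where $u\le1$ we have $\varphi_1(u)\le\frac12g^2$, with $g=-\log\underline u\ge0$. Since $\log^2$ is convex on $(0,1]$, \eqref{eq:chain} gives $\ddt\int g^2\le-2\beta\int g^2$. It remains to bound $\int g(1)^2$, for which we follow \citet{Na}. On $B_t$ we have $g\le\log(2/m)$. So \eqref{eq:chain}, \eqref{PI} and \eqref{eq:anchor} give
\[
\ddt\int g\le-\alpha\lambda\Var(g)\le C-c\int g^2\le C-c\Big(\int g\Big)^2.
\]
This Riccati inequality yields $\int g(\frac12)\le C$, whatever the value of $\int g(0)$. Integrating $\ddt\int g\le C-c\int g^2$ over $[\frac12,1]$, and using that $\int g^2$ is nonincreasing, gives $\int g(1)^2\le C$.
\end{proof}

\end{document}
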